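\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\BZI}{\operatorname{PBnI}}
\newcommand{\ow}{\overline{w}}

\begin{document}

\begin{center}
{\Large\sc A short proof of Kurz's bounds\\ for the Penrose-Banzhaf index}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
\vspace{-2mm}
{\small
Kurz gave two families of weighted games with relative quota $\tfrac12$ in which all relative weights tend to zero, while the Penrose-Banzhaf index stays far from the weight distribution. We derive his bounds for both families, in the same range $n\ge 11$ of the parameter, from one short argument that evaluates no binomial coefficient. For the second family the lower bound on the $\Vert\cdot\Vert_1$-distance improves from $\tfrac15$ to $\tfrac35$, and the distance is shown to tend to $\tfrac23$.
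}

\section{Introduction}

Suppose that an investor owns $242$ shares of a company, that $2662$ other people own one share each, and that a motion needs at least half of all shares. If everybody votes by tossing a coin, the small owners almost always split so evenly that the investor decides. With one twelfth of the shares she has more than $90\%$ of the power, as measured by the Penrose-Banzhaf index \cite{banzhaf,penrose}.

One might hope that such gaps close once all relative weights are small. Lindner and Machover \cite{lm} proved a limit result in this direction for relative quota $\tfrac12$ and weights from a fixed finite set, under further regularity conditions; see \cite{lo} for counterexamples to broader statements. The main results of Kurz \cite[Propositions 2 and 3]{kurz} show, with explicit bounds, that small relative weights and relative quota $\tfrac12$ are not enough. He treats one family of games with a single large player and one with many, each by its own calculation with binomial coefficients. Here we prove both results at once. The point is that the swings of a small player can be counted by ties, and a tie is impossible whenever the small players split almost evenly.

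The picture of small players who cancel each other out is old, see \cite{penrose} and \cite[Section 7]{ds}. For a single large player, Kurz mentions the normal approximation as another route, without giving details. Gafni, Lavi, and Tennenholtz \cite[Theorem 4.1 and Example 4.1]{glt} use concentration of the binomial distribution in a very similar game with one large player, in order to show that the ratio of power to weight is unbounded. Our tail estimate is the standard one of Chernoff \cite{chernoff} and Hoeffding \cite{hoeffding}, and we include its one-line derivation. What we add is a comparison of swings with ties in which the number of large players drops out, provided that it is odd.

Section~\ref{sec_prelim} fixes the notation, and Section~\ref{sec_results} contains the theorem with its complete proof. An appendix covers the wider classes of games from the footnotes of \cite{kurz}.

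\section{Preliminaries}\label{sec_prelim}

In the \emph{weighted game} $v=[q;w]$ on a finite set $N$ of players, a coalition $S\subseteq N$ wins if $w(S)=\sum_{i\in S}w_i$ is at least $q$. The \emph{relative weights} are $\ow=w/w(N)$. An \emph{$i$-swing} is a coalition $S\subseteq N\setminus\{i\}$ with $q-w_i\le w(S)<q$. If $\eta_i$ denotes the number of $i$-swings, then the Penrose-Banzhaf index is $\BZI_i(v)=\eta_i/\sum_{j\in N}\eta_j$.

All our games have the form
\begin{equation}\label{eq_game}
  v=[ka+m;\overbrace{2a,\dots,2a}^{k},\overbrace{1,\dots,1}^{2m}],
  \qquad k\text{ odd},\quad a\le m,
\end{equation}
with positive integers $k,a,m$. So the quota $q=ka+m$ is half of the total weight. We call the first $k$ players \emph{large} and the others \emph{small}.

Let $\sigma=m/(ka+m)$ be the total relative weight of the small players and $s$ their total index. Both $\BZI(v)$ and $\ow$ sum to $1$ and are constant on each of the two types. Their difference therefore has $k$ entries $(\sigma-s)/k$ and $2m$ entries $(s-\sigma)/(2m)$, so that
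\begin{equation}\label{eq_dist}
  \Vert\BZI(v)-\ow\Vert_1=2|\sigma-s|
  \quad\text{and}\quad
  \Vert\BZI(v)-\ow\Vert_\infty\ge|\sigma-s|/k.
\end{equation}

\section{Approximation results}\label{sec_results}

For a fixed relative quota in $(0,1)$, the Shapley-Shubik index \cite{neyman} and the nucleolus \cite{knn} approach $\ow$ in the $\Vert\cdot\Vert_1$-norm as the largest relative weight tends to zero. In the following games the relative quota is $\tfrac12$ and the largest relative weight is $1/(n+k)$, so the Penrose-Banzhaf index does not share this property.

\begin{theorem}\label{thm_main}
  For an integer $n\ge 11$ let
  $$
    v=[n^3+kn^2;\overbrace{2n^2,\dots,2n^2}^{k},\overbrace{1,\dots,1}^{2n^3}].
  $$
  \begin{enumerate}
    \item[(a)] If $k=1$, then
    $$
      \Vert\BZI(v)-\ow\Vert_1\ge 2-\frac4n
      \quad\text{and}\quad
      \Vert\BZI(v)-\ow\Vert_\infty\ge 1-\frac2n.
    $$
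    \item[(b)] If $k=2n+1$, then
    $$
      \frac{\BZI_1(v)}{\BZI_{2n+2}(v)}\ge\frac{e^n}{2}-1>\frac{2.6^n}{2n+1}
      \quad\text{and}\quad
      \Vert\BZI(v)-\ow\Vert_1\ge\frac35,
    $$
    and this distance tends to $\tfrac23$ as $n\to\infty$.
  \end{enumerate}
\end{theorem}

Part (a) is \cite[Proposition 2]{kurz}. Part (b) contains \cite[Proposition 3]{kurz}, where the two lower bounds are $2.6^n/(2n+1)$ and $\tfrac15$. Both parts follow from one inequality, which does not depend on $k$.

\begin{lemma}\label{lemma_ratio}
  Every game of the form \eqref{eq_game} satisfies $\eta_1/\eta_{k+1}\ge\tfrac12e^{a^2/m}-1$.
\end{lemma}

\begin{proof}
  Call a coalition of weight exactly $q$ a \emph{tie}. The complement of a tie is a tie, so each player belongs to exactly half of the ties. Since player $k+1$ has weight $1$, the number of ties containing her is $\eta_{k+1}$. Hence $\eta_{k+1}$ is also the number of ties not containing player $1$.

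  Choose $S\subseteq N\setminus\{1\}$ uniformly at random, and let it consist of $\tfrac{k-1}{2}+X$ large and $m+Y$ small players. Then $X$ and $Y$ are independent and integer-valued, and
  $$
    w(S)=q-a+2aX+Y.
  $$
  As $X$ is a centered symmetric binomial variable, its most likely value is $0$. Put $p=\Pr(X=0)$ and $\tau=\Pr(|Y|\ge a)$.

  If $X=0$ and $|Y|<a$, then $S$ is a $1$-swing. On the other hand, $S$ is a tie if and only if $Y=a(1-2X)$, which is possible since $a\le m$. This equation forces $|Y|\ge a$, and for given $Y$ it holds for at most one value of $X$, hence with probability at most $p$. Thus
  \begin{equation}\label{eq_cancel}
    \frac{\eta_1}{\eta_{k+1}}
    =\frac{\Pr(S\text{ is a $1$-swing})}{\Pr(S\text{ is a tie})}
    \ge\frac{p(1-\tau)}{p\tau}=\frac1\tau-1.
  \end{equation}

  Finally, $Y$ is a sum of $2m$ independent terms, each uniform on $\{-\tfrac12,\tfrac12\}$. With $t=2a/m$, Markov's inequality for $e^{tY}$ and $\cosh x\le e^{x^2/2}$ give
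  \[
    \tau=2\Pr(Y\ge a)\le 2e^{-ta}\left(\cosh\tfrac t2\right)^{2m}
    \le 2e^{-ta+mt^2/4}=2e^{-a^2/m}.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
  Lemma~\ref{lemma_ratio} with $a=n^2$ and $m=n^3$ gives $\eta_1/\eta_{k+1}\ge\tfrac12e^n-1\ge 2n^4$. The last inequality holds because $e^{11}>59000>4\cdot11^4+2$, and $4n^4+2$ grows by a factor of at most $(12/11)^4<e$ in each further step. Hence
  $$
    s\le\frac{2n^3\,\eta_{k+1}}{k\,\eta_1}\le\frac1{kn},
    \qquad\text{while}\qquad
    \sigma=\frac{n}{n+k}.
  $$
  For $k=1$ we get $\sigma-s\ge 1-\tfrac2n$. For $k=2n+1$ we get $\sigma-s\ge\tfrac{11}{34}-\tfrac1{253}>\tfrac3{10}$ and $\sigma-s\to\tfrac13$. Now \eqref{eq_dist} yields all claims on distances, and $\tfrac12e^n-1\ge\tfrac13e^n>2.6^n/(2n+1)$ completes (b).
\end{proof}

Let us compare this with the proofs in \cite{kurz}. Both approaches need one numerical check at $n=11$. We do not need the binomial formulas for the swings in the two games, the identities that combine them, or the estimate for a quotient of factorials. Identity~\eqref{eq_dist} replaces the lemma comparing the two norms and the separate computations of the two distances. In the second family, Kurz bounds each term of a sum of products of binomial coefficients by an extreme one, which costs the factor $2n+1$. In \eqref{eq_cancel} the large players enter only through $p$, which cancels and never has to be estimated.

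\appendix
\section*{Appendix}

The footnotes to \cite[Propositions 2 and 3]{kurz} announce asymptotic versions for more general parameters. Lemma~\ref{lemma_ratio} applies to these games without change.

\begin{proposition}\label{prop_general}
  Fix $\gamma>\tfrac12$. Along any sequence of games of the form \eqref{eq_game} with $m\to\infty$ and $a\ge m^\gamma$, the total index $s$ of the small players tends to $0$.
\end{proposition}

\begin{proof}
  For large $m$, Lemma~\ref{lemma_ratio} gives $s\le 2m\,\eta_{k+1}/\eta_1\le 2m/\left(\tfrac12\exp(m^{2\gamma-1})-1\right)$, which tends to~$0$.
\end{proof}

Let $c>1$ and $\gamma=c/(c+1)$, and let $f(n)$ and $g(n)$ be positive integers that tend to infinity with $n$.

The first class has $k=1$, $a=f(n)$, and $m=g(n)$, where $f(n)\ge(g(n)/f(n))^c$ for large $n$. This condition says that $a\ge m^\gamma$. If in addition $f(n)/g(n)\to0$, then $\sigma\to1$ and $s\to0$. So the $\Vert\cdot\Vert_1$-distance tends to $2$ and the $\Vert\cdot\Vert_\infty$-distance tends to $1$. The additional assumption is not stated in the footnote, but it cannot be dropped: for $f=g$ we have $\sigma=\tfrac12$, and the $\Vert\cdot\Vert_1$-distance tends to $1$.

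The second class has $k=2n+1$, $a=f(n)$, and $m=nf(n)$, where $f(n)\ge n^c$ for large $n$. Again $m^\gamma\le a\le m$, so that $s\to0$. Since $\sigma=n/(3n+1)$, the $\Vert\cdot\Vert_1$-distance tends to $\tfrac23$. In particular it is eventually bounded away from $0$, as announced in \cite{kurz}.

\begin{thebibliography}{99}

\bibitem{banzhaf} J.~F. Banzhaf III. Weighted voting doesn't work: A mathematical analysis. \emph{Rutgers Law Review}, 19:317--343, 1965.

\bibitem{chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{ds} P.~Dubey and L.~S. Shapley. Mathematical properties of the Banzhaf power index. \emph{Mathematics of Operations Research}, 4:99--131, 1979.

\bibitem{glt} Y.~Gafni, R.~Lavi, and M.~Tennenholtz. Worst-case bounds on power vs.\ proportion in weighted voting games with application to false-name manipulation. arXiv:2108.09216, 2021.

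\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kurz} S.~Kurz. A note on limit results for the Penrose-Banzhaf index. arXiv:1808.03197, 2018.

\bibitem{knn} S.~Kurz, S.~Napel, and A.~Nohn. The nucleolus of large majority games. \emph{Economics Letters}, 123:139--143, 2014.

\bibitem{lm} I.~Lindner and M.~Machover. L.~S. Penrose's limit theorem: Proof of some special cases. \emph{Mathematical Social Sciences}, 47:37--49, 2004.

\bibitem{lo} I.~Lindner and G.~Owen. Cases where the Penrose limit theorem does not hold. \emph{Mathematical Social Sciences}, 53:232--238, 2007.

\bibitem{neyman} A.~Neyman. Renewal theory for sampling without replacement. \emph{Annals of Probability}, 10:464--481, 1982.

\bibitem{penrose} L.~S. Penrose. The elementary statistics of majority voting. \emph{Journal of the Royal Statistical Society}, 109:53--57, 1946.

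\end{thebibliography}

\end{document}
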